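# AN EXACT REDUCTION OF CONVEX QUADRATIC PROGRAMMING TO LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a linear complementarity problem with integer data and a positive semi-definite matrix, we construct in polynomial time a system of linear inequalities whose solutions give exactly its solutions. Khachiyan's ellipsoid algorithm for linear inequalities therefore solves these problems, and convex quadratic programs with integer data, exactly and in polynomial time. The reduction has no tolerance and no rounding step.

## KEYWORDS

Convex quadratic programming, linear complementarity problem, ellipsoid algorithm, Euclid's algorithm, extended formulation.

## 1. Introduction

Khachiyan [10] proved that systems of linear inequalities can be solved in polynomial time. Kozlov, Tarasov and Khachiyan [12], and independently Chung and Murty [5], extended this to convex quadratic programs with integer data. The theorem of [5] covers every linear complementarity problem (LCP) with integer data and a positive semi-definite (PSD) matrix, symmetric or not. Here we give a short proof of that theorem. Our starting point is also Khachiyan's theorem, of which we use only the statement:

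**(K)** *Given a system of linear equations and inequalities with rational coefficients, the ellipsoid algorithm finds a rational solution, or determines that there is no solution, in time polynomial in the binary size of the system* ([10]; [13, Theorem 13.4]).

The earlier proofs known to us first compute an approximate solution and then convert it into an exact one. In [5, 12] the ellipsoid algorithm is adapted to a quadratic function, which requires new volume estimates and control of the working precision. Interior point proofs [11, 15] require a starting point and a convergence analysis instead. One can also reach linear programming through the polyhedral approximations of [1, 2], but an error estimate and a rounding argument are then still needed.

We avoid approximation altogether. A solvable LCP has a rational solution of bounded size. It therefore suffices to replace the inequality $s\ge t^2$ by linear constraints which imply it, and which lose no point $(t,t^2)$ whose $t$ is a fraction of bounded size. There are exponentially many such points, but Euclid's algorithm gives a short linear system that admits them all.

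The device of relaxing a chain of absolute values to linear inequalities is due to Ben-Tal and Nemirovski [2], and was developed by Kaibel and Pashkovich [9]. It has been applied to equally spaced points of a parabola in [3] and, following Yarotsky [14], in [1]. Letting Euclid's algorithm act on symmetric matrices of order 2 is the classical reduction of binary quadratic forms. What appears to be new is their combination in Theorem 2, which treats all bounded denominators at once, and the exact reduction that results. Theorems 3 and 4 are standard, and we include their proofs.

Section 2 constructs the constraints for one square. Section 3 applies them to LCPs with PSD matrices, and Section 4 deduces the result for quadratic programs. Section 5 notes the limits of the method.

Superscripts on vectors are indices. For a vector $v$, we write $|v|$ for the vector of absolute values of its entries, and $\|v\|_1$ for their sum. Row $l$ and column $l$ of a matrix $S$ are $S_{l\cdot}$ and $S_{\cdot l}$. Running times count bit operations.

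## 2. RATIONAL POINTS OF THE PARABOLA

Fix an integer $k\ge1$, and put

$$U(m)=\begin{pmatrix}1&-m\\0&1\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

A *round* is the list of $k+3$ matrices

$$U(2^{k-1}),\ U(2^{k-2}),\ \dots,\ U(1),\ U(\tfrac12),\ U(\tfrac12),\ P.$$

Let $U_0,\dots,U_{N-1}$ be $k+1$ rounds in succession, so that $N=(k+1)(k+3)$. Each $U_j$ has determinant $\pm1$.

**THEOREM 1:** Let $v^0\in\mathbb Z^2$ have entries of absolute value at most $2^k$, and define $v^{j+1}=U_j|v^j|$. Then $v^N$ has a zero entry.

**PROOF:** We show that a round is one division in Euclid's algorithm. Suppose a round starts from an integer vector $v$ with $|v|=(p,r)$, where $p,r\le2^k$. If $r=0$, it ends at $(0,p)$.

If $r\ge1$, let $x$ denote the absolute value of the current first entry divided by $r$. Initially $x=p/r\in[0,2^k]$. The step $U(m)$ replaces $x$ by $|x-m|$. This maps $[0,2m]$ into $[0,m]$, and for integer $m$ it preserves the distance from $x$ to the nearest integer. After $U(1)$ we thus have $x\in[0,1]$. The next two steps replace $x$ by

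$$\bigl|\,|x-\tfrac12|-\tfrac12\,\bigr|=\min(x,1-x),$$

which is that distance. So the round ends at $(r,p')$, where $p'\le r/2$ is the distance from $p$ to the nearest multiple of $r$.

In both cases the round ends at an integer vector with entries in $[0,2^k]$. If it starts with a zero entry, it ends with one. Otherwise it at least halves the absolute value of the second entry. Hence, if $v^N$ had no zero entry, its second entry would be a positive integer not exceeding $2^k/2^{k+1}$, which is impossible. Q.E.D.

We now carry out the same steps on the matrix $vv^T$, where taking absolute values affects only the off-diagonal entry. Introduce unknown symmetric matrices $X_j=\begin{pmatrix}a_j&b_j\\b_j&c_j\end{pmatrix}$ for $0\le j\le N$, and unknown numbers $\beta_j$ for $0\le j<N$. Consider the system

$$
\begin{gathered}
X_0=\begin{pmatrix}s&t\\t&1\end{pmatrix},\\
-\beta_j\le b_j\le\beta_j,\qquad
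X_{j+1}=U_j\begin{pmatrix}a_j&\beta_j\\\beta_j&c_j\end{pmatrix}U_j^T\qquad(0\le j<N),\\
a_N\ge0,\qquad b_N=0,\qquad c_N\ge0.
\end{gathered}\tag{1}
$$

Since the $U_j$ are constants, (1) is linear in all its unknowns, including $t$ and $s$. It has $O(k^2)$ unknowns and constraints, and its coefficients have $O(k)$ bits. Let $\Gamma_k$ be the set of pairs $(t,s)$ that extend to a solution of (1).

**THEOREM 2:**

(i) If $(t,s)\in\Gamma_k$, then $s\ge t^2$.

(ii) If $t=p/r$ with integers $|p|\le2^k$ and $1\le r\le2^k$, then $(t,t^2)\in\Gamma_k$.

**PROOF:** (i) For each $j$ we have $\det X_{j+1}=a_jc_j-\beta_j^2\le\det X_j$. Therefore

$$s-t^2=\det X_0\ge\det X_N=a_Nc_N\ge0.$$

(ii) Apply Theorem 1 with $v^0=(p,r)^T$. Put $X_j=v^j(v^j)^T/r^2$ and $\beta_j=|b_j|$. The first line of (1) holds with $s=t^2$. The matrix between $U_j$ and $U_j^T$ is $|v^j|\,|v^j|^T/r^2$, so the second line holds. The third holds because $v^N$ has a zero entry. Q.E.D.

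## 3. LCPs ASSOCIATED WITH PSD MATRICES

Let $q\in\mathbb Z^n$, and let $M=(m_{ij})$ be an integer matrix of order $n$, not necessarily symmetric, with $z^TMz\ge0$ for all $z\in\mathbb R^n$. The LCP $(q,M)$ asks for $w,z\in\mathbb R^n$ such that

$$w-Mz=q,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0.\tag{2}$$

### SOME PRELIMINARY RESULTS

**THEOREM 3:** In polynomial time one can find $h\le n$, positive rationals $d_1,\dots,d_h$ and integer row vectors $g^1,\dots,g^h$ such that

$$z^TMz=\sum_{i=1}^h d_i\,(g^iz)^2\qquad\text{for all }z.\tag{3}$$

**PROOF:** We complete squares, starting from the symmetric PSD matrix $S=(M+M^T)/2$. If $S\ne0$, some diagonal entry $S_{ll}$ is positive, and

$$z^TSz=(S_{l\cdot}z)^2/S_{ll}+z^TS'z,\qquad S'=S-S_{\cdot l}S_{l\cdot}/S_{ll}.$$

The matrix $S'$ is PSD, since $z^TS'z$ is the minimum of $z^TSz$ over $z_l$. Its row $l$ is zero, as is every row that was zero in $S$. Repeating with $S'$, we reach the zero matrix within $n$ steps.

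This is Gaussian elimination. Every nonzero entry of the successive matrices is a quotient of subdeterminants of the first one, so the time is polynomial [7]. Finally, clear the denominators in each linear form and adjust its coefficient. Q.E.D.

Define

$$\Delta=\prod_{i=1}^n\Bigl(1+|q_i|+\sum_{j=1}^n|m_{ij}|\Bigr).$$

**THEOREM 4:** If (2) has a solution, it has one with $z=u/r$, where $r$ and the entries of $u$ are integers, $1\le r\le\Delta$, and $0\le u_j\le\Delta$ for all $j$.

**PROOF:** Take a solution $(w,z)$ with the fewest nonzero entries. The corresponding columns of $(I,-M)$ are linearly independent. Otherwise we could move along a dependence among them until one more entry became zero, preserving all of (2).

Extend these columns to a basis $B$ of columns of $(I,-M)$, and put $r=|\det B|$. By Cramer's rule, each nonzero entry of $rz$ is, up to sign, a subdeterminant of order $n$ of $(I,-M,q)$. So is $r$. These integers are at most $\Delta$, since a determinant is bounded by the product of the 1-norms of its rows. Q.E.D.

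### THE ALGORITHM

**STEP 1:** Compute (3), and the least integer $k\ge1$ with $2^k\ge\Delta\,(1+\sum_i\|g^i\|_1)$.

**STEP 2:** Apply (K) to the linear system

$$
\begin{gathered}
w-Mz=q,\qquad w\ge0,\qquad z\ge0,\\
(g^iz,\ s_i)\in\Gamma_k\qquad(1\le i\le h),\\
q^Tz+\sum_{i=1}^h d_is_i\le0.
\end{gathered}\tag{4}
$$

Here the middle line stands for $h$ copies of (1), each with its own auxiliary unknowns.

**FINAL STEP:** If (4) has no solution, report that (2) has none. Otherwise output the part $(w,z)$ of the solution found.

### PROOF OF THE ALGORITHM

**THEOREM 5:** For integer $q$ and integer PSD $M$, the algorithm finds an exact solution of the LCP $(q,M)$, or correctly reports that none exists, in time polynomial in the binary size of $(q,M)$.

**PROOF:** For any solution of (4), identity (3) and Theorem 2(i) give

$$0\le w^Tz=q^Tz+\sum_i d_i(g^iz)^2\le q^Tz+\sum_i d_is_i\le0.$$

So $(w,z)$ solves (2).

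Conversely, suppose (2) is solvable, and take the solution $z=u/r$ of Theorem 4. Then $g^iz=(g^iu)/r$, where the integers $|g^iu|$ and $r$ are at most $2^k$. Put $s_i=(g^iz)^2$. The middle line of (4) holds by Theorem 2(ii). The last line holds because its left side equals $w^Tz=0$. So (4) is solvable.

By Theorem 3 and the definition of $\Delta$, Step 1 takes polynomial time and $k$ is polynomially bounded. System (4) has $O(nk^2)$ unknowns and constraints, with coefficients of polynomial size. Hence Step 2 takes polynomial time by (K). Q.E.D.

**REMARK:** In fact every solution of (2) extends to a solution of (4). If $(w,z)$ and $(\bar w,\bar z)$ both solve (2), then, as is well known [6],

$$\sum_i d_i\bigl(g^i(z-\bar z)\bigr)^2=(w-\bar w)^T(z-\bar z)=-w^T\bar z-\bar w^Tz\le0.$$

Thus each $g^iz$ takes the same value at all solutions, and the values of $s_i$ and of the auxiliary unknowns found above serve for all of them.

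## 4. CONVEX QUADRATIC PROGRAMS

Consider the problem

$$\text{minimize}\quad c^Tx+\tfrac12x^TQx\qquad\text{subject to}\quad Ax\ge b,\quad x\ge0,\tag{5}$$

with integer data and $Q$ symmetric and PSD. Equations and free variables are brought to this form by the usual splitting, which preserves convexity.

**THEOREM 6:** In polynomial time one can find an exact optimal solution of (5), or determine that (5) is infeasible, or determine that its objective is unbounded below.

**PROOF:** The Karush–Kuhn–Tucker conditions are necessary and sufficient for minimizing a differentiable convex function under linear constraints. For (5) they say that $x$ is optimal if and only if, for some $y$, the vector $z=(x,y)$ and $w=Mz+q$ solve (2), where

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Since $z^TMz=x^TQx\ge0$, Theorem 5 either finds an optimal $x$ or shows that there is none.

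In the latter case, test the constraints of (5) for feasibility by (K). If they are feasible, the objective is unbounded below, because a quadratic function bounded below on a nonempty polyhedron attains its minimum there [8]. Q.E.D.

The two special cases treated separately in [5] need no further argument. LCPs with positive definite matrices fall under Theorem 5. For integer $B$ and $b$, the point of the cone $\{Bx:x\ge0\}$ nearest to $b$ is found by Theorem 6, minimizing $\frac12x^TB^TBx-b^TBx$ over $x\ge0$.

## 5. OTHER LCPs

Semi-definiteness is used only to obtain (3) with positive coefficients. A negative coefficient would call for the nonconvex constraint $s\le t^2$, which the construction cannot supply. Some such obstacle is to be expected, since the general LCP is NP-complete [4]. The argument says nothing about P-matrices that are not PSD.

Our aim has been a short proof of polynomial solvability. System (4) is much larger than (2), so the resulting polynomial is worse than those of the direct methods in [5, 11], and we make no claim of practical efficiency.
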